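# Recovering a Room from Timing Information Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot drives straight until it hits a wall, turns at random, and records only the time between collisions. We prove that, under the cosine law of diffuse reflection, this record determines the room up to congruence. The room may be any bounded planar domain with piecewise smooth walls and no cusps. It may contain obstacles, and it need not be convex or generic. The law of the durations also determines the starting position up to the symmetries of the room, with at most countably many exceptions. For polygonal rooms, the room and the starting position are determined even when the turning rule is unknown and depends on the history. For a class of unknown terrains, the durations determine the Riemannian metric.

## 1 INTRODUCTION

An agent that must plan in an unfamiliar place needs a model that it can build from its own experience. This has motivated work on recovering state and geometry from raw sensorimotor data [Bowling *et al.*, 2005; Stober *et al.*, 2011]. Bacon *et al.* [2015] took the idea to an extreme. Their agent executes options [Sutton *et al.*, 1999] and observes only how long each one lasts. Its *option duration model* (ODM) assigns to each state $s$ the law $\Delta(s)$ of future durations, and the options are called *rich* if $\Delta$ is injective. They learned such models spectrally and planned with them on a simulated robot that drives until it reaches a wall. Their work leaves a basic question open: how much of a physical environment survives when everything except time is discarded?

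We answer this question for planar navigation, in a setting that gives the agent as little as possible. A robot that knows its headings can map a room by dead reckoning. Ours has a single option, whose heading is random and unrecorded.

There is reason to expect a negative answer. In a convex room, a single duration is the length of a random chord. Blaschke asked whether the distribution of this length determines the room, and Mallows and Clark [1970] showed that it does not, even for convex polygons. Positive results for polygons assume genericity [Waksman, 1985; O'Hara, 2026]. For successive flights, the only identification result we know says that two consecutive durations in a $C^1$ convex body are uncorrelated exactly when the body is a ball [arXiv:2612.29216].

We show that the full sequence of durations determines every room. The main idea is to weight a flight of duration $L$ by $e^{i\lambda\tau L}$ with $\lambda$ large. Acting on an oscillating function, this weight cancels all headings but one, and $\tau$ selects the one that survives. The statistics of a robot that cannot steer therefore simulate a robot that can.

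Section 3 proves that the ODM determines the room (Theorem 1). Section 4 proves that it determines the state and can represent value functions linearly (Theorem 2). Section 5 treats unknown turning rules (Theorem 3) and unknown terrain (Theorem 4).

## 2 PRELIMINARIES AND NOTATION

We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the $L^2$, Hilbert–Schmidt and trace norms. Dots denote derivatives, and primes mark objects belonging to a second room. Congruences include reflections.

### 2.1 Rooms and Durations

A *room* is a bounded connected open set $D\subset\mathbb R^2$ whose boundary $\Gamma$ is a finite union of disjoint simple closed curves. Each curve consists of finitely many arcs that are $C^\infty$ in arclength up to their endpoints and meet at interior angles in $(0,2\pi)$. The endpoints are *vertices*, and the other points of $\Gamma$ are *regular*. A vertex with angle less than $\pi$ is a *convex corner*. The curvature $\kappa$ is signed so that it is positive for a disc. A room is *round* if it is a disc or the region between two concentric circles.

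For $s\in\overline D$, let $O(s)$ be the set of regular points $y$ such that the open segment $sy$ lies in $D$ and is tangent to $\Gamma$ at neither end. This set is open in $\Gamma$. By Sard's theorem, applied to the direction of $y-s$, almost every ray entering $D$ from $s$ first meets $\Gamma$ in $O(s)$.

A *chord* is a pair of regular points $(x,y)$ with $y\in O(x)$. Chords form an open symmetric subset of $\Gamma\times\Gamma$. A *chain* from $x_0$ is a sequence with $x_{i+1}\in O(x_i)$.

A *state* is a point of $D$ or a regular point of $\Gamma$. The robot picks a heading and drives at unit speed until it meets $\Gamma$. From a point of $D$ the heading is uniform. From a wall, its angle $\theta$ with the inward normal has density $\frac12\cos\theta$. Put $r(x,y)=|x-y|$. In arclength, the density of the landing point from $x\in\Gamma$ is

$$k(x,y)=\frac{\cos\theta_x\cos\theta_y}{2r}=\tfrac12|r_{xy}| \tag{1}$$

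on chords and zero elsewhere, where $\theta_x,\theta_y$ are the angles of the chord with the two normals. From $s\in D$ the density is $k(s,y)=\cos\theta_y/(2\pi|y-s|)$ on $O(s)$.

Let $\Delta_D(s)$ be the law of the durations $L_1,L_2,\dots$ from $s$. Let $\Delta_D$ be their stationary law, obtained by starting uniformly on $\Gamma$.

Comets *et al.* [2009, Theorems 2.1 and 2.6] prove two facts for bounded connected domains with Lipschitz, almost everywhere $C^1$ boundary. The law of the $n$th landing point converges exponentially fast in total variation to the uniform law, from every start. The stationary mean duration is $\pi|D|/|\Gamma|$.

It follows that any two regular points are joined by a chain. It also follows that, from every start, the empirical laws of blocks of durations converge almost surely to those of $\Delta_D$.

### 2.2 Duration Operators

For a complex Borel function $g$, bounded on bounded sets, define

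$$T_gf(x)=\int_\Gamma k(x,y)\,g(r(x,y))\,f(y)\,dy .$$

Since $k$ is a symmetric Markov kernel, $T_g$ is bounded on $L^2(\Gamma)$ and $T_g^*=T_{\bar g}$. These are the observable operators [Jaeger, 2000] of the ODM:

$$\mathbb E_x[g_1(L_1)\cdots g_n(L_n)]=(T_{g_1}\cdots T_{g_n}1)(x). \tag{2}$$

Let $H$ be the closed span of the predictions (2), and let $P$ be the orthogonal projection onto $H$. Then $P$ commutes with every $T_g$.

The law $\Delta_D$ determines all inner products among the vectors $|\Gamma|^{-1/2}T_{g_1}\cdots T_{g_n}1$. So if $\Delta_D=\Delta_{D'}$, matching these vectors gives an isometry from $H$ onto $H'$. Extending it by zero on $H^\perp$ gives an operator $U:L^2(\Gamma)\to L^2(\Gamma')$ with

$$U^*U=P,\qquad UT_g=T'_gU. \tag{3}$$

This operator need not come from a map between the walls. Our task is to extract such a map from it.

### 2.3 Wave Packets

We use the wave packets of Córdoba and Fefferman [1978]. Let $Z=\Gamma\times\mathbb R$, with points $z=(x,\xi)$ and measure $dz=dx\,d\xi$. We regard the *momentum* $\xi$ as a tangent vector at $x$, so that congruences act on $Z$. For $\psi\in C_c(\mathbb R)$ and large $\lambda$, put

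$$\varphi^\psi_z(y)=\lambda^{1/4}\psi\big(\sqrt\lambda(y-x)\big)e^{i\lambda\xi(y-x)},\qquad 
\mathrm{Op}^\psi(b)=\frac{\lambda}{2\pi}\int b(z)\,\langle\,\cdot\,,\varphi_z^\psi\rangle\,\varphi^\psi_z\,dz ,$$

where $y-x$ is signed arclength near $x$. Plancherel's theorem gives $\mathrm{Op}^\psi(1)=\|\psi\|^2\,\mathrm{Id}$. We also have $\|\mathrm{Op}^\psi(b)\|_{\rm tr}\le\lambda\|\psi\|^2\|b\|_{L^1}$.

Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\|\chi\|=1$, and drop the superscript when $\psi=\chi$. Write $X\approx Y$ if $\|X-Y\|_{\rm tr}=o(\lambda)$.

**Lemma 1.** *If $b\in L^1(Z)$, then $\mathrm{Op}^\psi(b)\approx\|\psi\|^2\mathrm{Op}(b)$.*

*Proof.* By linearity and the trace norm bound, we may take $\|\psi\|=1$ and $b=1_E$ for a rectangle $E$. Then $X=\mathrm{Op}^\psi(b)$ and $Y=\mathrm{Op}(b)$ are positive contractions with trace $O(\lambda)$. The function $\zeta\mapsto\frac\lambda{2\pi}|\langle\varphi_z^\psi,\varphi_\zeta\rangle|^2$ is a fixed probability density rescaled by $\lambda^{-1/2}$ about $z$. Dominated convergence gives $\operatorname{tr}X(1-Y)=o(\lambda)$. Hence

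$$\|X(1-Y)\|_{\rm tr}\le\|X^{1/2}\|_{\rm HS}\|X^{1/2}(1-Y)\|_{\rm HS}\le\big(\operatorname{tr}X\cdot\operatorname{tr}X(1-Y)\big)^{1/2}=o(\lambda).$$

The same holds for $(1-X)Y$, and $X-Y=X(1-Y)-(1-X)Y$. ∎

Let $A=A_\lambda$ be uniformly bounded operators on $L^2(\Gamma)$. We call $A$ *thin* along a sequence $\lambda\to\infty$ if $\int_{|\xi|\le K}\|A\varphi_z\|^2dz\to0$ for every $K$.

**Lemma 2.** *Let $(f_t)$ be a family of functions indexed by a measure space of mass $O(\lambda)$. Suppose that, uniformly, $\|f_t\|=O(1)$, $\|\dot f_t\|=O(\lambda)$ and $\int|\langle h,f_t\rangle|^2dt=O(\|h\|^2)$. If $A$ is thin, then $\int\|Af_t\|^2dt=o(\lambda)$.*

*Proof.* Let $Y=\mathrm{Op}(1_{|\xi|\le K})$. The third assumption and thinness give

$$\int\|AYf_t\|^2dt=O(\|AY\|_{\rm HS}^2)=O(\operatorname{tr}AYA^*)=o(\lambda).$$

The first two assumptions and Plancherel's theorem give

$$\|(1-Y)f_t\|^2\le K^{-2}\frac\lambda{2\pi}\int\xi^2|\langle f_t,\varphi_z\rangle|^2dz=O(K^{-2}).$$

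Let $\lambda\to\infty$ and then $K\to\infty$. ∎

## 3 DURATION MODELS DETERMINE THE ROOM

**Theorem 1.** *If $D$ and $D'$ are rooms with $\Delta_D=\Delta_{D'}$, then they are congruent. Consequently, one infinite sequence of durations, from any unknown starting state, almost surely determines the room up to congruence.*

We first show that oscillating duration operators move wave packets along chosen chords. Next we show that $P$ is not thin, so the ODM detects these packets. Finally we use $U$ to follow packets through both rooms at once.

### 3.1 Steering with Oscillating Weights

Fix $\tau\ne0$. To a chord $(x,y)$ with unit direction $u$, attach the momenta

$$\xi=-\tau r_x,\qquad \eta=\tau r_y .$$

These are the tangential components of $\tau u$ at the two ends. The map $(x,y)\mapsto(x,\xi)$ is a diffeomorphism from the set of chords onto an open set $Z_\tau$ of full measure in $\{|\xi|<|\tau|\}$. By (1), $dx\,d\xi=2|\tau|k\,dx\,dy$.

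On $Z_\tau$ define $B_\tau(x,\xi)=(y,\eta)$ and $\ell_\tau(x,\xi)=r(x,y)$. Then $B_\tau:Z_\tau\to Z_{-\tau}$ preserves $dz$ and has inverse $B_{-\tau}$. When $\xi\ne0$, varying $\tau$ selects every inward heading other than the normal.

For $p\in\{1,2\}$, define

$$V_{\tau,p}=\sqrt{\lambda|\tau|/2\pi}\;T_g\qquad\text{with } g(r)=r^pe^{i\lambda\tau r}.$$

Then $V_{\tau,p}^*=V_{-\tau,p}$. Let $m_{\tau,p}=\frac12kr^{2p}$ on $Z_\tau$, and set it to zero elsewhere. This function is bounded, and it is positive and continuous on $Z_\tau$.

The next lemma is a form of Egorov's theorem [Zworski, 2012]. Working in trace norm lets us avoid any estimate at corners, shadows or grazing rays.

**Lemma 3.** *For bounded measurable $b$,*

$$V_{\tau,p}\,\mathrm{Op}(b)\,V_{\tau,p}^*\approx\mathrm{Op}\big(m_{-\tau,p}\cdot b\circ B_{-\tau}\big).$$

*Proof.* Write $V=V_{\tau,p}$. Take $z=(x,\xi)\in Z_\tau$ and put $(y,\eta)=B_\tau z$. Expand $r(x+u/\sqrt\lambda,\,y+v/\sqrt\lambda)$ to second order. The phase terms linear in $u$ cancel because $\xi=-\tau r_x$. So, locally uniformly in $v$,

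$$\lambda^{-1/4}e^{-i\lambda\tau\ell_\tau(z)-i\sqrt\lambda\eta v}\,(V\varphi_z)(y+v/\sqrt\lambda)\to\psi_z(v), \tag{4}$$

where

$$\psi_z(v)=kr^p\sqrt{|\tau|/2\pi}\int e^{i\tau(r_{xx}u^2+2r_{xy}uv+r_{yy}v^2)/2}\chi(u)\,du .$$

By Plancherel's theorem, $\|\psi_z\|^2=k^2r^{2p}/|r_{xy}|=m_{\tau,p}(z)$. These local limits account for all of the mass, because for every large $\lambda$

$$\int_Z\|V\varphi_z\|^2dz=\frac{2\pi}\lambda\|V\|_{\rm HS}^2=|\tau|\iint k^2r^{2p}\,dx\,dy=\int_{Z_\tau}\|\psi_z\|^2dz. \tag{5}$$

Given $\delta>0$, choose a simple function $z\mapsto\tilde\psi_z\in C_c(\mathbb R)$ with $\int_{Z_\tau}\|\psi_z-\tilde\psi_z\|^2dz\le\delta^2$. Put $\Phi_z=e^{i\lambda\tau\ell_\tau(z)}\varphi^{\tilde\psi_z}_{B_\tau z}$ on $Z_\tau$, and $\Phi_z=0$ elsewhere.

By (4), $\langle V\varphi_z,\Phi_z\rangle\to\langle\psi_z,\tilde\psi_z\rangle$ on $Z_\tau$. The convergence is bounded, since $|V\varphi_z|=O(\lambda^{1/4})$ and $\|\Phi_z\|_{L^1}=O(\lambda^{-1/4})$. Expanding the square and using (5) gives

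$$\limsup_{\lambda\to\infty}\int_Z\|V\varphi_z-\Phi_z\|^2dz\le\delta^2 .$$

We have $V\mathrm{Op}(b)V^*=\frac\lambda{2\pi}\int b(z)\langle\cdot,V\varphi_z\rangle V\varphi_z\,dz$. Replacing $V\varphi_z$ by $\Phi_z$ changes this by $O(\delta\lambda)$ in trace norm. Change variables by $B_\tau$ and apply Lemma 1 to each of the finitely many profiles. Finally replace $\|\tilde\psi_z\|^2$ by $m_{\tau,p}(z)=m_{-\tau,p}(B_\tau z)$, at a further cost of $O(\delta\lambda)$. Since $\delta$ was arbitrary, the lemma follows. ∎

### 3.2 High Frequencies in the Duration Model

Let $J$ be a closed interval. A *branched map* is an operator

$$Rg=\sum_{i=1}^q a_i\cdot(g\circ\rho_i),\qquad g\in C_c^\infty(\operatorname{int}J).$$

Here $\rho_i$ is a diffeomorphism from a closed arc of regular points onto $J$, the amplitude $a_i$ is smooth on that arc, and the $i$th term vanishes off it. Such a map is bounded in $L^2$ and in the norm $\|g\|+\|\dot g\|$.

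**Lemma 4.** *Let $\rho:\Gamma\to\mathbb R$ be either $\kappa$ or the distance to a fixed point, and let $O\subset\Gamma$ be open. Every open interval in $(0,\infty)$ contains a nondegenerate closed interval $J$ such that $\rho^{-1}(J)$ is a finite, possibly empty, union of arcs of regular points. Each arc is mapped diffeomorphically onto $J$, and is either contained in $O$ or disjoint from it.*

*Proof.* The critical values of $\rho$ and its one-sided values at vertices form a closed null subset of $(0,\infty)$. Over an interval avoiding this set, $\rho$ is a finite covering. The boundary of $O$ is nowhere dense, and so is its image under each sheet. Choose $J$ avoiding these images. ∎

The conclusion passes to subintervals, so it can be arranged for finitely many pairs $(\rho,O)$ at once.

**Lemma 5.** *If $D$ is not round, there are $K,c>0$ and a sequence $\lambda\to\infty$ along which*

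$$\int_{|\xi|\le K}\|P\varphi_z\|^2dz\ge c. \tag{6}$$

*Proof.* Suppose not, so that $P$ is thin along every sequence. We start with two observations.

First, $H$ cannot contain the range of a branched map with $q\ge1$ and positive amplitudes. To see this, take the orthonormal bumps $g_j(t)=\sqrt\lambda\,\chi(\lambda t-2j)$ that are supported inside $J$. Their number is of order $\lambda$. The functions $Rg_j$ satisfy the assumptions of Lemma 2, and positivity bounds $\|Rg_j\|$ below. So $PRg_j=Rg_j$ would contradict that lemma.

Second, $P$ commutes with multiplication by bounded Borel functions of $\kappa_+=\max(\kappa,0)$. Write $T_{\le\varepsilon}$ for $T_g$ with $g=1_{[0,\varepsilon]}$. Near a regular point $x$ we have $k=\kappa(x)^2r/8+O(r^2)$ on chords. All nearby points form chords with $x$ if $\kappa(x)>0$, and none do if $\kappa(x)<0$. Thus, for continuous $f$ supported away from the vertices,

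$$\varepsilon^{-2}T_{\le\varepsilon}f\to\kappa_+^2f/8\quad\text{in }L^2. \tag{7}$$

For two such functions, pass to the limit in $\varepsilon^{-2}\langle PT_{\le\varepsilon}f,h\rangle=\varepsilon^{-2}\langle Pf,T_{\le\varepsilon}h\rangle$. This shows that $P$ commutes with $\kappa_+^2$, and the spectral theorem gives the claim.

*Case 1: $\kappa>0$ and $\dot\kappa\neq0$ at some regular point.* We have $g\circ\kappa\in H$ for every $g\in C_c^\infty(0,\infty)$. Lemma 4, applied within an interval of values of $\kappa$, makes this a forbidden branched map.

*Case 2: for some convex corner $v$, the distance to $v$ is not locally constant on $O(v)$.* Consider the nonnegative function $\mu_\varepsilon=\varepsilon^{-1}T_{\le\varepsilon}1\in H$.

No sufficiently short chord crosses a vertex of angle greater than $\pi$. Hence, outside distance $C\varepsilon$ of the convex corners, chords of length at most $\varepsilon$ join points of a $C^{1,1}$ piece of wall, and $\mu_\varepsilon=O(\varepsilon)$ there. Within a small multiple of $\varepsilon$ from a convex corner, a fixed cone of headings reaches the other side within time $\varepsilon$. So $\mu_\varepsilon$ has bounded mass and concentrates at the convex corners. Along a subsequence, its mass on each side of each convex corner has a positive limit.

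Let $x$ approach a convex corner $v$ along one side. For $y\in O(v)$, the limit of $k(x,y)$ is a smooth positive function of $y$. For $y\notin O(v)$ the limit is zero, unless the segment $vy$ is transversal at $y$ and either passes through another vertex or is tangent to $\Gamma$ somewhere. These exceptional $y$ form a null set by Sard's theorem.

Bounded convergence applied to $T_g\mu_\varepsilon$ now gives

$$\sum_v a_v(y)\,g(|y-v|)\in H\qquad\text{for all }g\in C_c^\infty(0,\infty).$$

The sum is over convex corners, and $a_v$ is smooth and positive on $O(v)$ and zero elsewhere. By assumption, the distances from some $v$ to $O(v)$ fill an interval. Lemma 4 again gives a forbidden branched map.

*Case 3: neither case holds.* Each smooth arc now has either $\kappa\le0$ throughout or constant positive curvature. There is an arc of the second kind. Indeed, a point of $\Gamma$ farthest from the origin either has positive one-sided curvature or is a convex corner $v$. In the latter case $O(v)$ consists of circular arcs centred at $v$.

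Fix a positive value $\kappa_0$ of $\kappa$. Up to vertices, $E=\{\kappa=\kappa_0\}$ is a finite union of maximal circular arcs. None of them ends at a convex corner $v$, since $O(v)$ would then contain nearby points of that arc and we would be in Case 2. Where two of the arcs meet, the angle therefore exceeds $\pi$.

It follows that the short chords with both ends in $E$ are exactly the pairs of nearby points on one arc. On these pairs $k$ depends only on the separation. Thus, for a small $\varepsilon$, the operators $1_ET_g1_E$ include convolution along the arcs with every smooth even function $\gamma$ supported in $0<|t|<\varepsilon$. All these operators commute with $P$, and $1_E\in H$.

Suppose $E$ is not a single full circle. Only the outer wall can be a full circle of positive curvature, so some arc of $E$ has endpoints. For $w\in C_c^\infty(0,\varepsilon)$, take $\gamma(t)=\dot w(|t|)$. Convolving $1_E$ with $\gamma$ gives $w(e(x))$, where $e(x)$ is the arclength from $x$ to the nearer end of its arc. On a full circle it gives zero. This is a forbidden branched map.

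So $E$ is a full circle and is the outer wall. Since $D$ is not a disc, there are obstacles. For $x\in E$ let $d(x)=\operatorname{dist}(x,\Gamma\setminus E)$. If $d$ were constant, $\Gamma\setminus E$ would lie in a smaller concentric disc and contain its boundary circle, making $D$ round. We can therefore choose $t$ with $\min d<t<\max d$. The function

$$f=1_E\,T_{\le t}\,1_{\Gamma\setminus E}\in H$$

is positive where $d<t$ and vanishes where $d>t$.

In a suitable angular coordinate $\theta$, this $f$ is nonzero and supported in $[-a,a]$ with $a<\pi$. Its Fourier transform is entire and satisfies $|\hat f(\zeta)|\le Ce^{a|\operatorname{Im}\zeta|}$. Let $n(u)$ count its zeros of modulus at most $u$. Jensen's formula gives

$$\int_1^N \frac{n(u)}u\,du\le \frac{2a}{\pi}N+O(\log N).$$

If $\hat f$ vanished on a set of integers of density one, the left side would be at least $(2-o(1))N$. So the components $f_j$ of $f$ in $\operatorname{span}\{e^{\pm ij\theta}\}$ are nonzero for a set of $j$ of positive upper density.

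These spans are the joint eigenspaces of our convolutions, so $P$ preserves them and $f_j\in H$. The orthonormal functions $f_j/\|f_j\|$ with $0\le j\le\lambda$ contradict Lemma 2. ∎

### 3.3 Matching Two Rooms

Assume that $\Delta_D=\Delta_{D'}$ and that (6) holds. Define measures on $Z\times Z'$ by

$$d\nu_\lambda=\frac\lambda{2\pi}|\langle U\varphi_z,\varphi_{z'}\rangle|^2dz\,dz'.$$

Equivalently,

$$\nu_\lambda(b\otimes b')=\int b(z)\langle\mathrm{Op}(b')U\varphi_z,U\varphi_z\rangle\,dz=\frac{2\pi}\lambda\operatorname{tr}\big(\mathrm{Op}(b')\,U\,\mathrm{Op}(b)\,U^*\big). \tag{8}$$

Both marginals are bounded by Lebesgue measure. Pass to a subsequence along which $\nu_\lambda$ converges vaguely to a measure $\nu$, and let $S$ be the support of $\nu$. The marginal bounds pass to $\nu$. They also imply that (8) converges for all bounded measurable $b,b'$ of compact support.

**Lemma 6.** *The measure $\nu$ is nonzero. If $(z,z')\in S$ and $\tau\neq0$, then:*

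*(a) $z'\in Z'_\tau$ implies $|\xi|\le|\tau|$, and $z\in Z_\tau$ implies $|\xi'|\le|\tau|$;*

*(b) if $z\in Z_\tau$ and $z'\in Z'_\tau$, then $\ell_\tau(z)=\ell'_\tau(z')$ and $(B_\tau z,B'_\tau z')\in S$.*

*Proof.* By (3), $UV_{\tau,p}=V'_{\tau,p}U$. Omitting subscripts, we get

$$\operatorname{tr}\big(\mathrm{Op}(b')\,U\,V\mathrm{Op}(b)V^*\,U^*\big)=\operatorname{tr}\big(V'^*\mathrm{Op}(b')V'\,U\,\mathrm{Op}(b)\,U^*\big).$$

Applying Lemma 3 on each side gives, for bounded $b,b'$,

$$\nu_\lambda\big((m_{-\tau,p}\cdot b\circ B_{-\tau})\otimes b'\big)=\nu_\lambda\big(b\otimes(m'_{\tau,p}\cdot b'\circ B'_\tau)\big)+o(1). \tag{9}$$

Take $\tau=K$, $p=1$, $b=1$ and $b'=1_{|\xi'|>K}$. The main term on the right vanishes, so $\nu_\lambda(m_{-K,1}\otimes1_{|\xi'|>K})\to0$. On the other hand,

$$\nu_\lambda(m_{-K,1}\otimes1)=\int m_{-K,1}(z)\|P\varphi_z\|^2dz .$$

This stays bounded below by (6), because $m_{-K,1}>0$ almost everywhere on $\{|\xi|\le K\}$ and $\|P\varphi_z\|\le1$. Hence $\nu(m_{-K,1}\otimes1_{|\xi'|\le K})>0$.

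In the limit, (9) gives two descriptions of one measure $\varrho_p$. It is the image of $(m_{-\tau,p}\otimes1)\nu$ under $B_{-\tau}\times\mathrm{id}$. It is also the image of $(1\otimes m'_{\tau,p})\nu$ under $\mathrm{id}\times B'_\tau$. In coordinates $(z,\zeta')$, the first description gives $\varrho_2=\ell_\tau(z)^2\varrho_1$, and the second gives $\varrho_2=\ell'_{-\tau}(\zeta')^2\varrho_1$. So the two lengths agree $\varrho_1$-almost everywhere.

Let $(z,z')\in S$ with $z'\in Z'_\tau$. By the second description, $(z,B'_\tau z')\in\operatorname{supp}\varrho_1$. By the first, $z\in\overline{Z_\tau}$, so $|\xi|\le|\tau|$. Replacing $U$ by $U^*$ gives the other half of (a).

If also $z\in Z_\tau$, the first description gives $(B_\tau z,B'_\tau z')\in S$. The lengths agree by continuity. ∎

**Lemma 7.** *For $\nu$-almost every $(z,z')$, we have $|\xi|=|\xi'|$, and some congruence from $D$ onto $D'$ takes $x$ to $x'$. Moreover, $\nu\{x\in I\}>0$ for every open arc $I\subset\Gamma$.*

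*Proof.* Call a point a *centre* for a room if its wall contains a circular arc centred there. There are only countably many centres. By the marginal bounds, almost every $(z,z')$ lies in $S$, has $\xi\xi'\ne0$, and has $x,x'$ regular and not centres. Fix such a pair.

For almost every $\tau$ with $|\tau|>|\xi'|$ we have $z'\in Z'_\tau$. Lemma 6(a) gives $|\xi|\le|\xi'|$, and symmetry gives equality. Move $D'$, along with the second coordinate of $S$, by a congruence that makes the base points, the inward normals and the momentum vectors coincide. Property (b) is unaffected.

Call $y$ *matched* if it is a regular point of both walls with the same inward normal, is a centre for neither room, and satisfies $((y,\eta),(y,\eta))\in S$ for some $\eta\neq0$. The point $x$ is matched.

Let $y$ be matched. The non-normal headings from $y$ that give chords in both rooms form an open set of full measure, and each is selected by some $\tau$. By Lemma 6(b), the two chords have equal length and so end at the same point.

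As the heading varies, this endpoint traces an arc common to both walls. The inward normals agree there, and so do the arrival momenta. The arrival momentum vanishes only at normal incidence. This cannot happen on an interval of headings, because $y$ is not a centre. Thus matched points are dense in $O(y)$.

Since the set of chords is open, the closure of the matched points contains $O(y)$ whenever it contains a regular point $y$. Any two regular points are joined by a chain, so this closure is $\Gamma$. By symmetry it is also $\Gamma'$, and hence $D=D'$. The last assertion holds because matched points are base points of elements of $S$. ∎

*Proof of Theorem 1.* If either room is not round, Lemmas 5–7 apply. A round room with radii $R>a\ge0$ has supremal flight time $2\sqrt{R^2-a^2}$ and mean flight time $\pi(R-a)/2$. These two numbers determine $R$ and $a$. The statement about a single run follows from Section 2.1. ∎

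### 3.4 Long Sequences Are Necessary

No fixed number $n$ of consecutive durations suffices for all rooms. Consider the zigzag corridor

$$\{(u,v):0<u<100n,\ |v-\operatorname{dist}(u,\mathbb Z)|<1/10\},$$

with a small triangular dent in its upper wall over $[j,j+\frac12]$. Every chord has horizontal extent less than 2. So $n$ flights starting in a unit cell involve only cells within distance $2n$ of it.

The choices $j=10n$ and $j=10n+1$ produce the same such neighbourhoods, with the same multiplicities. They therefore give the same stationary law of $(L_1,\dots,L_n)$. The two rooms are not congruent, since their dents lie at different distances from the nearer end.

## 4 LOCALIZATION AND PLANNING

We now turn to richness. Let $G$ be the symmetry group of $D$, which is finite unless $D$ is round. States in one orbit of $G$ have the same duration law, so richness can hold only up to $G$.

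Call a state $s$ *central* if the distance to $s$ is locally constant on $O(s)$. This means that every wall visible from $s$ is a circular arc centred at $s$. There are at most countably many central states, and a polygon has none.

**Theorem 2.** *Let $D$ be a room that is not round, and let $s_1,\dots,s_q$ be states in distinct orbits of $G$. If $\sum_jc_j\Delta_D(s_j)=0$ with real coefficients, then $c_j=0$ for every non-central $s_j$.*

*Proof.* Suppose that $s_1$ is not central and $c_1\ne0$. Spread each coefficient evenly over its orbit and enlarge the list accordingly. With $\rho_j(y)=|y-s_j|$, put

$$F_g=\sum_jc_j\,k(s_j,\cdot)\;g\circ\rho_j,\qquad g\in C_c^\infty(0,\infty).$$

This function is $G$-invariant. By the assumed relation and the Markov property, it integrates to zero against every prediction (2). Hence $PF_g=0$.

Choose an arc $I_0\subset O(s_1)$ on which $\dot\rho_1\ne0$. By shrinking it we can arrange two properties:

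1. Its images under $G$ are pairwise disjoint.
2. For each $j\ne1$, either $I_0\cap O(s_j)=\emptyset$ or $\rho_j(I_0)\cap\rho_1(I_0)=\emptyset$.

The first is possible because $D$ lies on only one side of each wall, so no arc lies along a mirror line. For the second, note that $\rho_j=\rho_1$ cannot hold on an arc of $O(s_1)\cap O(s_j)$. Such an arc would lie on the perpendicular bisector of $s_1s_j$ and be visible from both sides.

Choose $J\subset\rho_1(I_0)$ by Lemma 4 so that $g\mapsto F_g$ is a branched map, and put $I=I_0\cap\rho_1^{-1}(J)$. For smooth $h$ supported inside $I$, there is a unique $g$ supported inside $J$ with $F_g=h$ on $I_0$. By invariance,

$$F_g=\sum_{\sigma\in G}h\circ\sigma+Rh,$$

where $Rh$ vanishes on $GI_0$. The linear map $R$ is bounded in $L^2$ and in the norm $\|h\|+\|\dot h\|$. All functions in $H$ are $G$-invariant, so $P(h\circ\sigma)=Ph$. Therefore

$$|G|\,Ph=-PRh. \tag{10}$$

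Apply Section 3.3 with $D'=D$ and $U=P$. Fix a closed subarc $I_1$ inside $I$, and put $N=I_1\times[-K,K]$ and $N'=GI_1\times[-K,K]$. By Lemma 7, $\nu(N\times N')>0$ for large $K$.

Let $W=\mathrm{Op}(1_{N'})^{1/2}$ and $A=WP\,1_{\Gamma\setminus GI_0}$. By (8), for every $K_1$,

$$\int_{|\xi|\le K_1}\|A\varphi_z\|^2dz\to\nu\big(\{x\notin GI_0,\ |\xi|\le K_1\}\times N'\big).$$

The limit is zero because $x'\in Gx$ almost everywhere. So $A$ is thin.

Apply Lemma 2 to the family $(R\varphi_z)_{z\in N}$ with measure $\lambda\,dz$. Together with (10), it gives

$$\nu_\lambda(N\times N')=\int_N\|WP\varphi_z\|^2dz=|G|^{-2}\int_N\|AR\varphi_z\|^2dz\to0 .$$

This contradicts $\nu(N\times N')>0$. ∎

Theorems 1 and 2 together give simultaneous mapping and localization. If $\Delta_D(s)=\Delta_{D'}(s')$ and $s$ is not central, then a congruence takes $D$ to $D'$ and $s$ to $s'$. This also holds in round rooms, where the supremal first flight from radius $t$ is $\sqrt{t^2-a^2}+\sqrt{R^2-a^2}$ and so determines $t$.

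Linear independence is the property needed to use durations as features for planning. Take any finite set of non-central states in a room that is not round. By Theorem 2, every function on this set that is constant on orbits is a linear combination of finitely many duration predictions. In a room without symmetries, this includes every value function of every task.

## 5 UNKNOWN DYNAMICS

### 5.1 Unknown Turning Rules

A real robot may not follow the cosine law. Call a turning rule *admissible* if, given all past positions, the next heading has an almost everywhere positive density on the available directions. The rule may be unknown, and may depend on position, time and history.

Such rules can hide a curved room. In a smooth, positively curved body of constant width 1, the distance from a wall point increases from 0 to 1 in each direction along the wall. A position-dependent rule can therefore make all wall-to-wall durations independent and uniform on $(0,1)$, whatever the body. Polygons cannot be hidden in this way.

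**Theorem 3.** *Let $D,D'$ be polygonal rooms, possibly with obstacles, and let $s,s'$ be states. Give each room any admissible rule. If the duration laws from $s$ and $s'$ agree, then a congruence takes $D$ to $D'$ and $s$ to $s'$.*

*Proof.* The support of $(L_1,\dots,L_n)$ is the set of length sequences of limits of chains from $s$. We use only that these supports agree. In particular, the two rooms have the same supremum $d$ of chord lengths.

*Step 1: only finitely many segments of length $d$ are limits of chords.* Such a segment is not itself a chord, because a chord can be lengthened by sliding one end along its edge. It must therefore contain a vertex. Otherwise it would lie within one edge, and so could not be a limit of chords.

Fix that vertex and the two non-collinear edges that carry the approximating chords. If the vertex lies on the line of one of these edges, then one end of the segment is at the vertex or at the intersection of the two lines. This leaves finitely many choices for the other end. Otherwise the segment pivots about the vertex, and its length has the form

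$$\frac{h_1}{\cos(\theta-\theta_1)}+\frac{h_2}{\cos(\theta-\theta_2)},\qquad h_1,h_2>0 .$$

This is strictly convex in $\theta$, so it equals $d$ only finitely often. Let $A'$ be the finite set of endpoints of such segments in $D'$.

*Step 2: chains can be matched point by point.* Fix chords $(a_m,b_m)$ of $D$ with lengths tending to $d$, such that $a_m\to a$ along one edge. A generic ray from $a$ into $D$, on the inner side of that edge, meets an open arc whose points form chords with $a_m$ for all large $m$.

Given $\varepsilon>0$, choose a chain $s,x_1,\dots,x_n$ that is $\varepsilon$-dense in $\Gamma$ and ends in this arc. Include in it a chord between two edges that are not perpendicular. A generic normal ray provides such a chord.

Let the $x_i$ vary independently in small intervals $I_i$ of their edges $e_i$. The lengths of the chain, followed by $|x_n-a|$ and $d$, lie in the common support. So there are points $x'_0=s'$, $x'_1,\dots,x'_n$ and $x'_{n+1}=a'\in A'$ with the same successive distances as $s,x_1,\dots,x_n,a$. For $1\le i\le n$, the point $x'_i$ lies on an edge $e_i'$ whose closed inner half-plane contains both its neighbours.

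These conditions are semialgebraic, and there are finitely many choices of edges and of $a'$. A semialgebraic relation admits a semialgebraic selection, which is $C^2$ on a dense open set [van den Dries, 1998, Chapters 6 and 7]. After shrinking the intervals, we may assume that the $e_i'$ and $a'$ are fixed and that the $x_i'$ are $C^2$ functions of $(x_1,\dots,x_n)$.

A circle meets a line in at most two points. Reading the distances forward from $s'$, the points $x_1,\dots,x_i$ therefore leave only finitely many possibilities for $x'_i$. By continuity, $x_i'$ does not depend on $x_{i+1},\dots,x_n$. Reading backward from $a'$, it does not depend on $x_1,\dots,x_{i-1}$ either. Thus $x'_i=\Phi_i(x_i)$, and

$$|\Phi_i(x)-\Phi_{i+1}(y)|^2=|x-y|^2\qquad\text{on }I_i\times I_{i+1}. \tag{11}$$

*Step 3: the matching is a congruence.* Choose $i$ such that $e_i$ and $e_{i+1}$ are not perpendicular. Write $\Phi_i,\Phi_{i+1}$ in arclength coordinates as $f(t),g(u)$. Let $c\ne0$ and $c'$ be the cosines of the angles between the two edges in the two rooms. The mixed derivative of (11) gives $c'\dot f(t)\dot g(u)=c$, so $\dot f$ is constant. The second derivative in $t$ then gives $\dot f^2=1$. Hence $\Phi_i$ is the restriction of a plane isometry $\sigma$. We choose $\sigma$ to take the inner side of $e_i$ to that of $e_i'$.

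The points $x'_{i\pm1}$ and $\sigma x_{i\pm1}$ are equidistant from every point of $\sigma I_i$, and lie in the same closed half-plane. So they coincide. Moreover, $\sigma$ preserves the inner sides of the neighbouring edges in the chain, since $x_i$ lies strictly inside them and $\sigma x_i=x_i'$. Induction in both directions gives $x'_j=\sigma x_j$ for all $j$, and $s'=\sigma s$.

Let $\varepsilon\to0$. The isometries taking $s$ to $s'$ form a compact set, so one of them maps $\Gamma$ into $\Gamma'$. By symmetry the two walls have equal length, so this isometry maps $\Gamma$ onto $\Gamma'$. ∎

### 5.2 Unknown Terrain

Suppose now that travel time is given by an unknown Riemannian metric, and that the robot follows geodesics and turns by the cosine law. A compact smooth Riemannian surface is *simple* if it is simply connected and has strictly convex boundary and no conjugate points.

Pestov and Uhlmann [2005] proved that two simple surfaces are isometric if a diffeomorphism of their boundaries preserves the distance between every pair of boundary points. Their data specify the endpoints of each trip. Ours do not.

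**Theorem 4.** *Let $M,M'$ be simple surfaces with the same stationary duration law. If the geodesic curvature of $\partial M$ is not constant, then $M$ and $M'$ are isometric.*

*Proof.* Let $\Gamma=\partial M$, let $r$ be the geodesic distance, and regard every pair $x\ne y$ as a chord. Then $k=\frac12|r_{xy}|>0$ and $Z_\tau=\{|\xi|<|\tau|\}$. The function $kr$ is bounded, since $r\,r_{xy}=\frac12(r^2)_{xy}-r_xr_y$ and $r^2$ is smooth. These are the only geometric facts used in Lemmas 3 and 6.

A geodesic leaving the boundary at a small angle $\delta$ returns after time $2\delta/\kappa+O(\delta^2)$. This gives (7), and Case 1 of Lemma 5 then gives (6). So Lemma 6 holds. Its part (a) shows that $|\xi|=|\xi'|$ throughout $S$.

Call $x$ a centre if $r(x,\cdot)$ is constant on an arc. The normal geodesics from that arc end at $x$, so different centres have disjoint arcs and there are only countably many. Choose $(z,z')\in S$ with $\xi\ne0$ and $x$ not a centre. Measure arclength from $x$ and from $x'$, oriented so that $\xi=\xi'$.

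Let $y(a)$ and $y'(a)$ be the landing points when the tangential component of the initial velocity is $a$. They are decreasing diffeomorphisms from $(-1,1)$ onto $(0,|\Gamma|)$ and $(0,|\Gamma'|)$. Lemma 6 with $\tau=\xi/a$ gives

$$r(0,y(a))=r'(0,y'(a)),\qquad |r_y(0,y(a))|=|r'_y(0,y'(a))|.$$

Differentiating the first identity and using the second shows that $\dot y=\dot y'$ wherever $r_y\ne0$. This set is dense, so $y=y'$. Thus $|\Gamma|=|\Gamma'|$ and $r(0,\cdot)=r'(0,\cdot)$, and the arrival momenta agree.

For a dense set of landing points, the arrival momentum is nonzero and the point is not a centre. Repeating the argument from these points gives $r=r'$ on $\Gamma\times\Gamma$. The theorem of Pestov and Uhlmann completes the proof. ∎

In particular, the durations determine the optimal value function of every minimum-time-to-goal problem on $M$, up to isometry.

## 6 DISCUSSION

The duration models of Bacon *et al.* [2015] were proposed as a cheap substitute for a full model of the environment. In the navigation problems studied here, the duration model of a single uncontrolled option already determines the environment.

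Related inverse problems use other data. Duchin *et al.* [2021] recover polygons, apart from right-angled exceptions, from the wall labels along specular trajectories. Gross [2020] recovers a scenery on a known torus from its values along a Brownian path. Erickson *et al.* [2008] and Kratz and Langford [2026] use timing to localize in a room whose shape is known. Gkioulekas *et al.* [2020] recover generic finite point sets from unlabelled path lengths.

Several of our tools have earlier sources. The link between oscillatory boundary operators and billiard maps is familiar in spectral geometry [Hassell and Zelditch, 2004]. Our use of it differs in varying the frequency from one flight to the next, which is what makes steering possible. Theorem 3 draws on trilateration and on the rigidity of bipartite frameworks [Bolker and Roth, 1980].

Our results concern identification from exact durations, and we have not bounded the number of flights needed for a given accuracy. We also leave open higher dimensions, curved rooms under other fixed turning laws, central states in Theorem 2, and constant boundary curvature in Theorem 4.
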